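\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\ST}{\mathcal{ST}}
\newcommand{\GR}{\mathcal{GR}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fro}[1]{\|#1\|_{\mathcal F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Sparse Rotations Sample Matrix Fisher and Grassmann Bingham Laws\\ in Quasi-Polynomial Time at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a sampler that repeatedly applies Givens rotations along a random matching, with angles drawn from their conditional law. The targets are the matrix von Mises--Fisher laws on the rotation group $\SO(d)$ and on the Stiefel manifolds $\ST(d,k)$, $k<d$, and the Bingham laws on real Grassmann manifolds, written in an eigenbasis of their parameter. Let $\Lambda$ be $d$ plus the Frobenius norm of the parameter. We prove that for every parameter and every starting point the sampler mixes in total variation within $\exp(O(\log^3\Lambda))$ steps. The bound improves to $\Lambda^{O(1)}$ on $\ST(d,k)$ when $d\ge 2k+1$. The same bounds hold for the relaxation time of the Langevin flow. No assumption is made on the temperature or on the spectrum of the parameter. The proof combines half-angle coordinates, in which the target is a mixture of log-concave measures, with a measure-preserving exchange of invariant planes between two independent samples.
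\end{abstract}

\section{Introduction and Related Work}
\label{sec:intro}

Many problems in machine learning and statistics have an unknown that is a rotation, an orthonormal frame or a subspace. Often a maximizer of the objective $F$ is not enough, and a sample from the density proportional to $\exp(F)$ is needed. The two basic examples are the \emph{matrix von Mises--Fisher} (or matrix Fisher) law, with the Procrustes objective $F(X)=\tr(C^\top X)$, and the \emph{Bingham} law on projections, with the PCA objective $F(P)=\tr(AP)$ \cite{chikuse}. They appear in:
\begin{itemize}
\item \textbf{Bayesian models:} these laws and their relatives are the conditional laws of orthogonal factors in low-rank and network models \cite{hoff};
\item \textbf{private PCA:} the exponential mechanism for a principal subspace is a Bingham law on the real Grassmann manifold \cite{css};
\item \textbf{lattice gauge theory:} with gauge group $\SO(d)$ and the Wilson action, one link given all the others has a matrix Fisher law.
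\end{itemize}

Choromanski et al.\ \cite{source} optimize on such manifolds with steps of sub-cubic cost. They view the Riemannian gradient as a weighted graph, sample a matching from it and apply the corresponding Givens rotations. Their guarantee concerns stationary points. They also suggest using the same sparse steps to sample the Haar measure. It is natural to ask whether such steps explore the manifold globally in the presence of an objective. Samplers made of low-dimensional conditional updates have long been in use, following Cabibbo and Marinari \cite{cm} and Hoff \cite{hoff}. The length of a run is usually chosen empirically, as in \cite{css}.

For $F=0$ the answer is known. A walk with one random Givens rotation per step is Kac's walk. It mixes on $\SO(d)$ in total variation in order $d^2$ steps \cite{liu,jiang}; see also \cite{oliveira,ps}, and \cite{parallel} for a complex version with matchings. For small parameters, positive curvature and the Bakry--\'Emery criterion \cite{be} control the Langevin flow. For matrix Fisher laws on $\SO(d)$ this argument stops once the operator norm of $C$ exceeds a constant multiple of $d$. Other sufficient conditions for rapid mixing on manifolds are given in \cite{lierdogdu,capel}. For an arbitrary parameter, direct comparison with the uniform measure loses the factor $\exp(\max F-\min F)$.

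Polynomial-time samplers for all parameters are known in two neighbouring settings. One is the Bingham law on the sphere \cite{kt,ge}. The other is the Harish-Chandra--Itzykson--Zuber law on orbits of the \emph{unitary} group, which includes complex Grassmann manifolds. There Leake, McSwiggen and Vishnoi \cite{lmv} reduce the problem to a log-concave density on a Gelfand--Tsetlin polytope. For the orthogonal group the corresponding density is not log-concave. To our knowledge, no sub-exponential mixing bound valid for all parameters was known for a local sampler of the real laws above.

Our contributions are as follows, with $\Lambda$ equal to $d$ plus the Frobenius norm of the parameter.
\begin{enumerate}
\item \textbf{A Poincar\'e Inequality at Every Temperature:} Every matrix Fisher law on $\SO(d)$ or $\ST(d,k)$, $k<d$, and every Bingham law on a real Grassmann manifold has Poincar\'e constant at most $\exp(O(\log^3\Lambda))$. On $\ST(d,k)$ with $d\ge2k+1$ the constant is $\Lambda^{O(1)}$ (Theorem~\ref{thm:poincare}).
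\item \textbf{Mixing of Sparse Rotations:} A matching-based sampler, whose steps cost $O(dk)$ operations, mixes within the same bounds from every starting point. For Bingham laws it is run in an eigenbasis of the parameter. It has no step size and no discretization bias (Sec.~\ref{sec:algorithm}, Theorem~\ref{thm:mixing}).
\item \textbf{Two Geometric Tools:} On $\SO(d)$ and on Grassmann manifolds, the target is a Gaussian on a convex set times one determinant, and two independent samples are joined by a path of rank-two moves each of whose points is again an exact sample (Sec.~\ref{sec:geometry}).
\end{enumerate}

The general bound is quasi-polynomial. We expect a polynomial bound to be true but have not proved it.

Several ingredients have precedents. For $d=3$, half-angle coordinates give the known correspondence between matrix Fisher laws and Bingham laws on quaternions \cite{prentice}. Related coordinates appear in the symplectic geometry of Hermitian symmetric spaces \cite{loi}. The exchange of planes is modelled on the exchange of alternating cycles between two matchings by Jerrum and Sinclair \cite{js}. Writing a measure as a mixture of log-concave measures is a common device in sampling. The low-rank estimate uses the rational approximation method for Sylvester equations \cite{penzl,bt}. All proofs are in the Appendix.

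\section{The Geometry of Rotations and Subspaces}
\label{sec:geometry}

\subsection{Manifolds and target distributions}

Let $d\ge2$, $1\le k<d$ and $N=\binom d2$. The manifold $\M$ is one of $\SO(d)$, the Stiefel manifold $\ST(d,k)=\{X\in\R^{d\times k}:X^\top X=I\}$, and the Grassmann manifold $\GR(d,k)$ of orthogonal projections of rank $k$. The group $\SO(d)$ acts transitively, by $g\cdot X=gX$ in the first two cases and by $g\cdot P=gPg^\top$ in the third. We call the invariant probability measure \emph{uniform}. We write $\|\cdot\|$ for the operator norm and $\fro{\cdot}$ for the Frobenius norm. All constants in $O(\cdot)$ are universal.

\begin{definition}[targets]
\label{def:target}
A target is a probability measure $\mu$ on $\M$ with density proportional to $\exp(F)$ with respect to the uniform measure, where either
\begin{itemize}
\item $\M$ is $\SO(d)$ or $\ST(d,k)$, $F(X)=\tr(C^\top X)$ for a real matrix $C$, and $\Lambda=d+\fro{C}$; or
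\item $\M=\GR(d,k)$, $F(P)=\tr(AP)$ for $A=\diag(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d$, and $\Lambda=d+\fro{A}$.
\end{itemize}
\end{definition}

The inverse temperature is absorbed into $C$ or $A$. A general symmetric $A$ is brought to the stated form by one change of basis.

For an edge $e=\{i,j\}$, $i<j$, let $H_e$ be the skew-symmetric matrix with $H_e[i,j]=1$, $H_e[j,i]=-1$ and zeros elsewhere. The \emph{Givens rotation} by $\theta$ is $G_e^\theta=\exp(\theta H_e)$. We give the space $\Sk(d)$ of skew-symmetric matrices the norm $|\cdot|$ for which the $H_e$ are orthonormal, and put
\[
D_ef(x)=\frac{d}{d\theta}f(G_e^\theta\cdot x)\Big|_{\theta=0},\qquad |\nabla f|^2=\sum_e(D_ef)^2 .
\]
The derivative of $f$ along $t\mapsto\exp(t\Omega)\cdot x$ is at most $|\Omega|\,|\nabla f|$ in absolute value. Since $|F(g\cdot x)-F(x)|\le2\Lambda\fro{g-I}$, we have
\begin{equation}
\label{eq:shift}
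x\sim\mu,\quad \fro{g-I}\le1/\Lambda\quad\Longrightarrow\quad \mathrm{Law}(g\cdot x)\le8\mu
\end{equation}
for every fixed $g\in\SO(d)$.

For $U,V\in\SO(d)$, the map $X\mapsto U^\top XV$ preserves the uniform measure on $\SO(d)$ and the quantity $|\nabla f|$. By the singular value decomposition, in proving a Poincar\'e inequality on $\SO(d)$ we may therefore assume the \emph{normal form}
\begin{equation}
\label{eq:normal}
C=\diag(s_1,\dots,s_d),\qquad s_1\ge\dots\ge s_{d-1}\ge|s_d| .
\end{equation}

\subsection{Half-angle coordinates}

Let $P_0$ be the projection onto the first $k$ coordinates. Our coordinates will degenerate where the following function vanishes:
\[
h=\begin{cases}
\tfrac12\sigma_{\min}(I+X)&\text{at }X\in\SO(d),\\
\sigma_{\min}(P_0X)&\text{at }P=XX^\top\in\GR(d,k),\ X\in\ST(d,k),\\
\sigma_{\min}((I-P_0)X)&\text{at }X\in\ST(d,k),\text{ when }d\ge2k+1.
\end{cases}
\]
Put $\M_\delta=\{h\ge\delta\}$.

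For $\SO(d)$ let $\mathfrak p=\Sk(d)$. For $\GR(d,k)$ let $\mathfrak p$ be the space of matrices
$\left(\begin{smallmatrix}0&-Z^\top\\ Z&0\end{smallmatrix}\right)$ with $Z\in\R^{(d-k)\times k}$. For $K$ in the convex set $\mathcal K=\{K\in\mathfrak p:\|K\|<1\}$, define the rotation
\[
R(K)=K+(I+K^2)^{1/2}.
\]
Set $x(K)=R(K)^2$ on $\SO(d)$, and $x(K)=R(K)P_0R(K)^\top$ on $\GR(d,k)$.

\begin{lemma}[Gaussian form]
\label{lem:chart}
Let $\mu$ be a target on $\GR(d,k)$, or a target on $\SO(d)$ in normal form. The map $K\mapsto x(K)$ is a bijection from $\mathcal K$ onto the full-measure set $\{h>0\}$, and $h(x(K))^2=1-\|K\|^2$. In these coordinates $\mu$ has Lebesgue density proportional to
\begin{equation}
\label{eq:density}
\det(I-\ii K)^{-1/2}\exp\Big(-\sum_{i<j}w_{ij}K[i,j]^2\Big),
\end{equation}
where $w_{ij}=2(s_i+s_j)\ge0$ on $\SO(d)$ and $w_{ij}=a_i-a_j\ge0$ on $\GR(d,k)$.
\end{lemma}

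The matrix $I-\ii K$ is Hermitian and positive definite. Its determinant is the only obstacle to log-concavity in \eqref{eq:density}, and one auxiliary vector removes it. Given $K$, draw $z\in\mathbb C^d$ from the Gaussian density
\begin{equation}
\label{eq:aux}
p_K(z)=\pi^{-d}\det(I-\ii K)\exp\big(-z^*(I-\ii K)z\big).
\end{equation}
The density of $K$ given $z$ is then proportional to
\begin{equation}
\label{eq:posterior}
\det(I-\ii K)^{1/2}\exp\Big(\ii z^*Kz-\sum_{i<j}w_{ij}K[i,j]^2\Big).
\end{equation}
This is log-concave, because $\log\det$ is concave and $\ii z^*Kz$ is real and linear in $K$.

\subsection{Exchanging planes between two samples}

A mixture of log-concave measures can still have a bottleneck between its components. The next two lemmas show that ours does not.

\begin{lemma}[plane exchange]
\label{lem:exchange}
Let $\mu$ be a target on $\SO(d)$ or $\GR(d,k)$, and let $x,x'$ be independent with law $\mu$. There are random points $x=x_0,x_1,\dots,x_m=x'$ of $\M$, with $m\le d/2$, such that every $x_j$ has law $\mu$ and $\rank(x_j-x_{j-1})\le2$.
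\end{lemma}

These moves need not be short, and the density may be tiny along a geodesic joining their endpoints. The endpoints nevertheless share components of the mixture.

\begin{lemma}[rank-two moves overlap]
\label{lem:overlap}
Let $\M$ be $\SO(d)$ or $\GR(d,k)$ and let $0<\delta\le1/2$. If $x(K),x(K')\in\M_\delta$ and $\rank(x(K)-x(K'))\le2$, then
\[
\int_{\mathbb C^d}\min(p_K,p_{K'})\,dz\ \ge\ \tfrac13\,(1+4\delta^{-2})^{-r},\qquad r=O\big(\log^2(d/\delta)\big).
\]
On $\GR(d,k)$ the bound also holds with $r=2\min(k,d-k)$.
\end{lemma}

A small random rotation moves any point into $\M_\delta$ with good probability.

\begin{lemma}[leaving the degenerate set]
\label{lem:boundary}
In each of the three cases where $h$ is defined, there are $\delta\in(0,1/2]$ with $1/\delta\le\Lambda^{O(1)}$ and a random $g\in\SO(d)$ such that
\[
\mathbb P\big[\fro{g-I}>1/\Lambda\big]\le\tfrac16,\qquad \mathbb P\big[h(g\cdot x)<\delta\big]\le\tfrac16\quad\text{for every }x\in\M .
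\]
\end{lemma}

\section{Matching-Driven On-Manifold Sampling}
\label{sec:algorithm}

\subsection{The sampler}

\begin{definition}[covering distribution]
A distribution over matchings of the complete graph on $d$ vertices is \emph{covering} if every edge belongs to the sampled matching with probability at least $d^{-2}$.
\end{definition}

Examples are a uniform maximum matching, a uniform member of a partition of the edges into matchings (a non-intersecting family in the terminology of \cite{source}), and a single uniform edge. We fix a covering distribution that does not depend on the current point.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm 1: one step from $x\in\M$.}
\begin{enumerate}
\item Draw a matching $T$ from the covering distribution.
\item Independently for each $e\in T$, draw $\theta_e\in[0,2\pi)$ with density proportional to $\exp F(G_e^{\theta}\cdot x)$.
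\item Return $\big(\prod_{e\in T}G_e^{\theta_e}\big)\cdot x$.
\end{enumerate}}}
\medskip

For $e=\{i,j\}$, and up to terms not depending on $\theta$,
\begin{align*}
F(G_e^\theta\cdot X)&=(B[i,i]+B[j,j])\cos\theta+(B[j,i]-B[i,j])\sin\theta,\qquad B=XC^\top,\\
F(G_e^\theta\cdot P)&=(a_i-a_j)\big(\tfrac12(P[i,i]-P[j,j])\cos2\theta+P[i,j]\sin2\theta\big).
\end{align*}
In the first line, the coefficient of $\sin\theta$ is the edge weight of the gradient graph of \cite{source}.

The contributions of disjoint edges to $F$ add. Step 2 therefore samples $\mu$ conditioned on the orbit of $x$ under the rotations along $T$. For fixed $T$, the transition operator is the orthogonal projection $\mathsf P_T$ in $L^2(\mu)$ onto the functions invariant under these rotations. The operator $\mathsf P=\E\,\mathsf P_T$ of Algorithm 1 is thus self-adjoint and positive semidefinite, and $\mu$ is stationary.

\subsection{Time complexity of a step}

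We work in real arithmetic. Each angle requires one draw from a von Mises law on the circle, which takes constant expected time \cite{bf}. We store $P\in\GR(d,k)$ as $XX^\top$ with $X\in\ST(d,k)$. An edge then needs $O(1)$ inner products of rows and an update of two rows. A step costs $O(dk)$ operations, and $O(d^2)$ on $\SO(d)$. The edges of a matching can be processed in parallel.

\section{Convergence Results}
\label{sec:convergence}

For a target $\mu$, let $\Theta$ be any of the following quantities that applies:
\begin{equation}
\label{eq:theta}
\Theta=\begin{cases}
\exp(\log^3\Lambda)&\text{for every target},\\
\Lambda&\text{on }\ST(d,k)\text{ with }d\ge2k+1,\\
\Lambda^{\min(k,d-k)}&\text{on }\GR(d,k).
\end{cases}
\end{equation}
Since $\Lambda\ge2$, we always have $\Lambda\le\Theta^{O(1)}$.

\begin{theorem}[Poincar\'e inequality]
\label{thm:poincare}
For every target $\mu$ of Definition~\ref{def:target} and every smooth $f:\M\to\R$,
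\[
\Var_\mu f\le\Theta^{O(1)}\,\E_\mu|\nabla f|^2 .
\]
Equivalently, the Langevin flow with generator $\sum_e\big(D_e^2+(D_eF)D_e\big)$ has spectral gap at least $\Theta^{-O(1)}$.
\end{theorem}

\begin{theorem}[mixing from every start]
\label{thm:mixing}
For every target $\mu$ of Definition~\ref{def:target} and every covering distribution, Algorithm 1 has spectral gap at least $\Theta^{-O(1)}$. Moreover, there is a universal constant $c$ such that for $0<\epsilon\le1/2$,
\[
\sup_{x\in\M}\|\mathsf P^t(x,\cdot)-\mu\|_{\mathrm{TV}}\le\epsilon\qquad\text{for all }t\ge\Theta^{c}\log(1/\epsilon).
\]
\end{theorem}

Two further lemmas lead from the first theorem to the second. One compares the sampler with the flow. The other is needed because the law after a few steps may be singular, so a spectral gap alone does not bound the mixing time.

\begin{lemma}[from the flow to sparse rotations]
\label{lem:compare}
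If a target satisfies $\Var_\mu f\le\kappa\,\E_\mu|\nabla f|^2$ for all smooth $f$, with $\kappa\ge1$, then the spectral gap of $\mathsf P$ is at least $\kappa^{-1}\Lambda^{-O(1)}$.
\end{lemma}

\begin{lemma}[acquiring a density]
\label{lem:warm}
For every target there is $t_0\le\Lambda^{O(1)}$ such that, for every $x\in\M$, we can write $\mathsf P^{t_0}(x,\cdot)=(1-q)\nu+q\nu'$ with probability measures $\nu,\nu'$, with $0\le q\le1/8$, and with $\nu\le\exp(\Lambda^{O(1)})\,\mu$.
\end{lemma}

\paragraph{Private PCA.} For data $y_1,\dots,y_n$ in the unit ball of $\R^d$, a draw from the Bingham law on $\GR(d,k)$ with parameter $\frac{\varepsilon}{2}\sum_iy_iy_i^\top$ is $\varepsilon$-differentially private \cite{css}. Here $\Lambda\le d+\varepsilon n$. Run Algorithm 1 in an eigenbasis of the parameter and return the projection in the original basis. After $\exp(O(\log^3(d+\varepsilon n)))\log(1/\gamma)$ steps, with $0<\gamma\le1/2$, the output is within total variation distance $\gamma$ of the exact mechanism. It is therefore $(\varepsilon,(1+\exp\varepsilon)\gamma)$-differentially private. This uses the fact that Theorem~\ref{thm:mixing} holds for every data set, including those with no eigenvalue gap.

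\section{Conclusion}

Givens rotations along random matchings sample matrix Fisher laws on $\SO(d)$ and $\ST(d,k)$, $k<d$, and Bingham laws on $\GR(d,k)$ in an eigenbasis of the parameter, in time quasi-polynomial in the dimension and the norm of the parameter. The only super-polynomial loss in the proof is in Lemma~\ref{lem:overlap}. We have not optimized the universal constants, and the bounds are not meant as practical run lengths. Two questions remain open here: whether a polynomial bound holds for all these targets, and what happens for the weighted objective $\tr(AXBX^\top)$ with a general symmetric $B$.

\appendix
\section{APPENDIX: Proofs}

We use the weighted Payne--Weinberger inequality \cite{pw,fnt}. It states that a probability measure with a positive log-concave density on a Euclidean convex body of diameter $\ell$ satisfies
\begin{equation}
\label{eq:pw}
\Var u\le(\ell/\pi)^2\,\E\,\|\mathrm{grad}\,u\|_2^2
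\end{equation}
for smooth $u$. We also use an elementary fact:
\begin{equation}
\label{eq:circle}
\text{a probability density on $\R/2\pi\mathbb Z$ with $L$-Lipschitz logarithm is at most $2(L+1)$.}
\end{equation}
Indeed, the density is at least a third of its maximum on an arc of length $2/(L+1)$.

\subsection{Proof of Lemma~\ref{lem:chart}}

\begin{proof}
Let $m=\lfloor d/2\rfloor$ on $\SO(d)$ and $m=\min(k,d-k)$ on $\GR(d,k)$. The eigenvalues of $K\in\mathcal K$ are $\pm\ii\lambda_1,\dots,\pm\ii\lambda_m$ and $d-2m$ zeros, where $\lambda_j=\sin\theta_j$ and $0\le\theta_j<\pi/2$. The matrix $R=R(K)$ rotates the corresponding planes by the angles $\theta_j$, and
\[
\det(I-\ii K)=\prod_j(1-\lambda_j^2).
\]

\emph{Rotations.} A matrix $X\in\SO(d)$ has $h(X)>0$ exactly when $-1$ is not an eigenvalue. It then has a unique square root $R$ with spectrum in the open right half-plane. This root is orthogonal, and $K=(R-R^\top)/2$ is the unique preimage of $X$. The angles of $X$ are $2\theta_j$, so $h(X)=\min_j\cos\theta_j$.

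By Weyl's integration formula \cite{forrester}, under the uniform measure the $\theta_j$ have density proportional to
\[
\prod_{i<j}(\cos2\theta_i-\cos2\theta_j)^2\prod_j(\sin\theta_j)^{2(d-2m)}
\ \propto\ \prod_{i<j}(\lambda_i^2-\lambda_j^2)^2\prod_j\lambda_j^{2(d-2m)} .
\]
The right side is also the density of the $\lambda_j$ under Lebesgue measure on $\Sk(d)$. Both measures are invariant under conjugation by $\mathcal O(d)$. The chart commutes with this action, whose orbits are determined by the $\lambda_j$. The ratio of the two measures is therefore proportional to $\prod_jd\theta_j/d\lambda_j=\det(I-\ii K)^{-1/2}$. Finally, the symmetric part of $R^2$ is $I+2K^2$, so
\[
F(x(K))=\tr C+2\tr(CK^2)=\tr C-2\sum_{i<j}(s_i+s_j)K[i,j]^2 .
\]

\emph{Subspaces.} The first $k$ columns of $R$ form the frame with upper block $(I-Z^\top Z)^{1/2}$ and lower block $Z$. Every subspace with $h>0$ has exactly one orthonormal frame with positive definite upper block. This gives the bijection and the formula for $h$.

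The $\theta_j$ are the principal angles between $x(K)$ and $P_0$. Under the uniform measure their density is proportional to \cite{james}
\[
\prod_{i<j}|\lambda_i^2-\lambda_j^2|\prod_j\lambda_j^{|d-2k|}.
\]
This is also the density of the singular values $\lambda_j$ of $Z$ under Lebesgue measure. The previous argument, with the group $\mathcal O(k)\times\mathcal O(d-k)$, gives the same determinant factor. The diagonal blocks of $x(K)$ are $I-Z^\top Z$ and $ZZ^\top$, so
\[
F(x(K))=\sum_{i\le k}a_i-\sum_{i\le k<j}(a_i-a_j)K[i,j]^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exchange}}

\begin{proof}
Let $m$ be as in the previous proof. To almost every pair $(x,x')$ we attach $m$ mutually orthogonal planes with distinct angles.
\begin{itemize}
\item On $\SO(d)$, take the invariant planes of $W=x^\top x'$, with their rotation angles in $(0,\pi)$.
\item On $\GR(d,k)$, take the planes spanned by corresponding principal vectors, with their principal angles in $(0,\pi/2)$. Each plane is invariant under both projections, and both have rank one on it.
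\end{itemize}
In both cases $x$ and $x'$ agree on the orthogonal complement of the sum of the planes. Order the planes by angle, let $Q_j$ be the projection onto the sum of the first $j$, and define
\[
\tau_j(x,x')=(x_j,x_j')=\big(x(I-Q_j)+x'Q_j,\ \ x'(I-Q_j)+xQ_j\big).
\]
Then $x_j,x'_j\in\M$, $x_0=x$, $x_m=x'$ and $\rank(x_j-x_{j-1})\le2$.

The new pair has the same planes and angles as the old one. For rotations this follows from $x_j^\top x_j'=W(I-Q_j)+W^\top Q_j$. For projections, $\tau_j$ exchanges the two lines in each of the first $j$ planes.

Let $\Gamma$ be the compact group of maps $X\mapsto UXV^\top$ with $U,V\in\mathcal O(d)$ and $\det U=\det V$ in the first case, and of maps $P\mapsto UPU^\top$ with $U\in\mathcal O(d)$ in the second. It acts on pairs, and the orbit of a pair is determined by its angles. So $\tau_j$ commutes with $\Gamma$ and maps each orbit to itself. For a pair $y$ of independent uniform points, an independent Haar-distributed $\gamma\in\Gamma$ and a bounded measurable $\varphi$, it follows that
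\[
\E\varphi(\tau_jy)=\E\varphi(\tau_j\gamma y)=\E\varphi(\gamma\tau_jy)=\E\varphi(\gamma y)=\E\varphi(y).
\]
Thus $\tau_j$ preserves the product of the uniform measures. Since $x_j+x_j'=x+x'$ and $F$ is linear, it also preserves $F(x)+F(x')$. Hence it preserves $\mu\otimes\mu$, and $x_j$ has law $\mu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlap}}

\begin{proof}
\emph{Step 1: a bound through singular values.} Put $M=I-\ii K$ and $M'=I-\ii K'$. Their eigenvalues are at least $1-\sqrt{1-\delta^2}\ge\delta^2/2$. With $(\cdot)_+$ denoting the positive part of a Hermitian matrix, let
\[
M''=M+(M'-M)_+=M'+(M-M')_+ .
\]
Since $M''\succeq M$ and $M''\succeq M'$,
\[
\int\min(p_K,p_{K'})\,dz\ge\frac{\min(\det M,\det M')}{\pi^d}\int\exp(-z^*M''z)\,dz=\frac{\min(\det M,\det M')}{\det M''}.
\]
For $E=(M'-M)_+$ we have $\det M''/\det M=\det(I+E^{1/2}M^{-1}E^{1/2})\le\det(I+2\delta^{-2}E)$. The same holds with $M$ and $M'$ exchanged. Hence
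\begin{equation}
\label{eq:overlap}
\int\min(p_K,p_{K'})\,dz\ge\prod_{j=1}^d\big(1+2\delta^{-2}\sigma_j(K-K')\big)^{-1}.
\end{equation}
All the singular values $\sigma_j(K-K')$ are at most $2$, and $(1+1/d)^d<3$. It suffices to show that at most $r$ of them exceed $\delta^2/(2d)$. On $\GR(d,k)$ every element of $\mathfrak p$ has rank at most $2\min(k,d-k)$, which proves the last assertion of the lemma.

\emph{Step 2: a Sylvester equation.} Let $R=R(K)$, $R'=R(K')$ and $\Delta=R-R'$. Then
\[
R\Delta+\Delta R'=R^2-R'^2 .
\]
The right side has rank at most two. On $\SO(d)$ this is the hypothesis. On $\GR(d,k)$, the matrix $S_0=2P_0-I$ satisfies $S_0R^\top S_0=R$, so $R^2=(2x(K)-I)S_0$, and likewise for $R'$.

For $a\in\mathbb C$ with positive real part, let $b_a(w)=(w-a)/(w+\bar a)$. This function has modulus at most one on the right half-plane. Expanding both sides shows that
\[
(R+\bar aI)\Delta(R'+aI)-(R-aI)\Delta(R'-\bar aI)=(a+\bar a)(R\Delta+\Delta R').
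\]
Therefore $\Delta-b_a(R)\,\Delta\,b_{\bar a}(R')$ has rank at most two. By iteration, for any finite list $\mathcal A$ of such numbers,
\begin{equation}
\label{eq:adi}
\rank\Big(\Delta-\prod_{a\in\mathcal A}b_a(R)\ \Delta\ \prod_{a\in\mathcal A}b_{\bar a}(R')\Big)\le2|\mathcal A| .
\end{equation}

\emph{Step 3: choice of the list.} The eigenvalues of $R$ and $R'$ have real part at least $\delta$. They are thus of the form $w=\exp(\pm\ii(\pi/2-y))$ with $\delta\le y\le\pi/2$. Put $y_l=(\pi/2)(4/5)^l$. Let $\mathcal A_0$ consist of the points $\exp(\pm\ii(\pi/2-y_l))$ for those $l\ge0$ with $y_l\ge\delta$, so that $|\mathcal A_0|=O(\log(1/\delta))$.

Given $w$, choose $l$ with $y_{l+1}<y\le y_l$ and the corresponding $a\in\mathcal A_0$ with the same sign. Then $|w-a|\le y_l/5$ and $|w+\bar a|\ge\sin y_l\ge2y_l/\pi$, so $|b_a(w)|\le1/2$. Since $R$ and $R'$ are normal,
\[
\Big\|\prod_{a\in\mathcal A_0}b_a(R)\Big\|\le\frac12,\qquad\Big\|\prod_{a\in\mathcal A_0}b_{\bar a}(R')\Big\|\le1 .
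\]
Let $\mathcal A$ consist of $\lceil\log_2(4d/\delta^2)\rceil$ copies of $\mathcal A_0$. By \eqref{eq:adi} and $\|\Delta\|\le2$, the matrix $\Delta$ is within $\delta^2/(2d)$ in operator norm of a matrix of rank at most $2|\mathcal A|$. Then $K-K'=(\Delta-\Delta^\top)/2$ is within the same distance of a matrix of rank at most $r=4|\mathcal A|=O(\log^2(d/\delta))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:boundary}}

\begin{proof}
Let $g$ have density proportional to $\exp(-L\fro{g-I})$ with respect to Haar measure. By a volume comparison in $\R^{d\times d}$, the group $\SO(d)$ is covered by at most $(1+4\Lambda\sqrt d)^{d^2}$ Frobenius balls of radius $1/(2\Lambda)$ centred in $\SO(d)$. These balls all have the same Haar measure. Hence
\[
\mathbb P\big[\fro{g-I}>1/\Lambda\big]\le\exp\big(-L/(2\Lambda)\big)\,(1+4\Lambda\sqrt d)^{d^2},
\]
which is at most $1/6$ for a suitable $L\le\Lambda^{O(1)}$.

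Fix $x$ and put $u(g)=h(g\cdot x)$. This is the smallest singular value of a matrix $Y(g)$ that is affine in $g$ and has at most $d$ columns. So $u$ is Lipschitz. The set $\{u=0\}$ is null, because the polynomial $\det(Y^\top Y)$ does not vanish identically on the connected group $\SO(d)$.

We claim that $|\nabla u|\ge1/4$ at every point of differentiability with $0<u<1/2$. It suffices to find a rotation of one plane, at unit speed, along which $u$ decreases at rate at least $1/4$.
\begin{itemize}
\item On $\SO(d)$, choose a unit vector $v$ with $u=\frac12\|v+gxv\|_2=\cos(\phi/2)$, where $\phi$ is the angle between $v$ and $gxv$. Rotating $gxv$ away from $v$ decreases this expression at rate $\frac12\sqrt{1-u^2}$.
\item In the other two cases, $u=\|\Pi v\|_2$ for a minimizing unit vector $v$ in the range of $g\cdot x$, where $\Pi$ is $P_0$ or $I-P_0$. Rotating $v$ towards $(I-\Pi)v$ decreases this expression at rate $\sqrt{1-u^2}$.
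\end{itemize}
In each case the expression remains an upper bound for $u$ along the rotation. This proves the claim.

Now restrict $u$ to a circle $\theta\mapsto G_e^\theta g$. The equation $u=y$ implies $\det(Y^\top Y-y^2I)=0$. This determinant is a trigonometric polynomial in $\theta$ of degree at most $2d$, and it vanishes identically for only finitely many $y$. So almost every value is taken at most $4d$ times. The one-dimensional area formula gives
\[
\int_0^{2\pi}|D_eu|\,\mathbf 1_{\{u<\delta\}}\,d\theta\le4d\delta .
\]
By \eqref{eq:circle}, the conditional density of $g$ on each such circle is at most $2(\sqrt2L+1)$. For $\delta\le1/2$ we conclude that
\[
\mathbb P[u<\delta]\le4\sum_e\E\big[|D_eu|\,\mathbf 1_{\{u<\delta\}}\big]\le32Nd(\sqrt2L+1)\,\delta .
\]
Choose $\delta$ so that the right side equals $1/6$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poincare}}

\begin{proof}
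Write $\mathcal D=\E_\mu|\nabla f|^2$. A rotation $g$ with $\fro{g-I}\le1/\Lambda$ can be written as $\exp\Omega$ with $|\Omega|\le1$ and $\fro{\exp(t\Omega)-I}\le1/\Lambda$ for $0\le t\le1$. Integrating along this path and using \eqref{eq:shift} gives
\begin{equation}
\label{eq:small}
\E_{x\sim\mu}\big(f(g\cdot x)-f(x)\big)^2\le8\mathcal D\qquad\text{whenever }\fro{g-I}\le1/\Lambda .
\end{equation}

In Steps 1--3, $\mu$ is a target on $\GR(d,k)$ or a target on $\SO(d)$ in the normal form \eqref{eq:normal}. We take $\delta$ and $g$ from Lemma~\ref{lem:boundary}, and write $p_x$ for $p_K$ when $x=x(K)$.

\emph{Step 1: within a component of the mixture.} By Lemma~\ref{lem:chart}, $\M_\delta$ corresponds to the convex body $\{K\in\mathfrak p:\|K\|^2\le1-\delta^2\}$. Its Frobenius diameter is at most $2\sqrt d$.

On this body $S=(I+K^2)^{1/2}\succeq\delta I$. Along a curve we have $S\dot S+\dot SS=K\dot K+\dot KK$, so $\fro{\dot S}\le\delta^{-1}\fro{\dot K}$ and $\fro{\dot R}\le2\delta^{-1}\fro{\dot K}$. The velocity of $x(K)$ is generated by $\Omega=(\dot RR+R\dot R)R^{-2}$ on $\SO(d)$ and by $\Omega=\dot RR^{-1}$ on $\GR(d,k)$. In both cases $|\Omega|\le4\delta^{-1}\fro{\dot K}$. So the Euclidean gradient of $K\mapsto f(x(K))$ has norm at most $4\delta^{-1}|\nabla f|$.

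Restrict the log-concave density \eqref{eq:posterior} to this body, and let $\bar f(z)$ be the mean of $f$ under the normalized restriction. Applying \eqref{eq:pw} for each $z$ and integrating over $z$ gives
\begin{equation}
\label{eq:fibre}
\int_{\M_\delta}\int_{\mathbb C^d}\big(f(x)-\bar f(z)\big)^2p_x(z)\,dz\,\mu(dx)\le7d\delta^{-2}\,\mathcal D .
\end{equation}

\emph{Step 2: across a rank-two move.} Let $\eta$ be the lower bound of Lemma~\ref{lem:overlap}. For $v,v'\in\M_\delta$ with $\rank(v-v')\le2$, integrate the inequality
\[
(f(v)-f(v'))^2\le2(f(v)-\bar f(z))^2+2(f(v')-\bar f(z))^2
\]
against $\min(p_v,p_{v'})$. This gives
\begin{equation}
\label{eq:pair}
\eta\,(f(v)-f(v'))^2\le2\int(f(v)-\bar f)^2p_v\,dz+2\int(f(v')-\bar f)^2p_{v'}\,dz .
\end{equation}

Let $(x,y)$ be any random pair with both marginals $\mu$ and $\rank(x-y)\le2$, and take $g$ independent of it. Let $\mathcal G$ be the event that $\fro{g-I}\le1/\Lambda$ and $g\cdot x,\,g\cdot y\in\M_\delta$. Lemma~\ref{lem:boundary} gives $\mathbb P[\mathcal G\mid x,y]\ge1/2$.

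The action preserves the rank of the difference. By \eqref{eq:shift}, the laws of $g\cdot x$ and $g\cdot y$ restricted to $\mathcal G$ are at most $8\mu|_{\M_\delta}$. So \eqref{eq:fibre} and \eqref{eq:pair} give
\[
\E\big[\mathbf 1_{\mathcal G}\,(f(g\cdot x)-f(g\cdot y))^2\big]\le224\,d\delta^{-2}\eta^{-1}\mathcal D .
\]
Passing from $x$ to $y$ through $g\cdot x$ and $g\cdot y$, and using \eqref{eq:small}, we obtain
\begin{equation}
\label{eq:move}
\E(f(x)-f(y))^2\le2\,\E\big[\mathbf 1_{\mathcal G}\,(f(x)-f(y))^2\big]\le6\big(16+224\,d\delta^{-2}\eta^{-1}\big)\mathcal D .
\end{equation}

\emph{Step 3: between independent samples.} With the path of Lemma~\ref{lem:exchange},
\[
\Var_\mu f=\tfrac12\,\E(f(x_0)-f(x_m))^2\le\frac m2\sum_{j=1}^m\E(f(x_j)-f(x_{j-1}))^2\le\Lambda^{O(1)}\eta^{-1}\mathcal D
\]
by \eqref{eq:move}. Since $1/\delta\le\Lambda^{O(1)}$, we have $\eta^{-1}\le\exp(O(\log^3\Lambda))$. On $\GR(d,k)$ we also have $\eta^{-1}\le\Lambda^{O(\min(k,d-k))}$.

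\emph{Step 4: Stiefel manifolds.} Pad $C$ with $d-k$ zero columns. The target on $\ST(d,k)$ is the law of the first $k$ columns under the resulting target on $\SO(d)$, which has the same $\Lambda$. Taking these columns commutes with the action, so the inequality on $\SO(d)$ implies the one on $\ST(d,k)$.

\emph{Step 5: the polynomial bound for $d\ge2k+1$.} After a rotation on the left, we may assume that only the first $k$ rows of $C$ are nonzero. Write the upper $k\times k$ block of $X$ as $Z$, and the lower block as $V(I-Z^\top Z)^{1/2}$ with $V\in\ST(d-k,k)$. Under the uniform measure, $Z$ and $V$ are independent, $V$ is uniform, and $Z$ has density proportional to $\det(I-Z^\top Z)^{(d-2k-1)/2}$ on $\{\|Z\|<1\}$ \cite{eaton}. This density is log-concave, since
$\det(I-Z^\top Z)=\det\left(\begin{smallmatrix}I&Z\\Z^\top&I\end{smallmatrix}\right)$.

The objective $F$ is linear in $Z$, and $\M_\delta=\{\|Z\|^2\le1-\delta^2\}$. So $\mu$ conditioned on $\M_\delta$ is the product of a log-concave law for $Z$ and the uniform law for $V$.

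For the first factor we use \eqref{eq:pw}. As in Step 1, a change of $Z$ at fixed $V$ has $\fro{\dot X}\le2\delta^{-1}\fro{\dot Z}$. Completing $X$ to an orthonormal basis shows that $\dot X=\Omega X$ for some $\Omega\in\Sk(d)$ with $|\Omega|\le\fro{\dot X}$. So the gradient in $Z$ has norm at most $2\delta^{-1}|\nabla f|$.

For the second factor, write an independent Haar rotation of $\R^{d-k}$ as $\exp\Omega$ with $|\Omega|^2\le\pi^2d/2$. The path $\exp(t\Omega)V$ has uniform marginals and joins $V$ to an independent copy. Hence the variance in $V$ is at most $\pi^2d/4$ times the mean over $V$ of $|\nabla f|^2$.

Variance is subadditive over the factors of a product measure. There is therefore a constant $f_0$ with $\int_{\M_\delta}(f-f_0)^2d\mu\le\Lambda^{O(1)}\mathcal D$. Now let $\mathcal G$ be the event that $\fro{g-I}\le1/\Lambda$ and $g\cdot x\in\M_\delta$. It has probability at least $1/2$ given $x$. By \eqref{eq:shift} and \eqref{eq:small},
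\[
\E_\mu(f-f_0)^2\le4\,\E\big[\mathbf 1_{\mathcal G}\big((f(x)-f(g\cdot x))^2+(f(g\cdot x)-f_0)^2\big)\big]\le\Lambda^{O(1)}\mathcal D .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}

\begin{proof}
Let $\mathsf P_e$ be the projection for the matching $\{e\}$, and put $\mathcal E(f)=\sum_e\|f-\mathsf P_ef\|_{L^2(\mu)}^2$. For $e\in T$ the range of $\mathsf P_T$ lies in the range of $\mathsf P_e$. Since $|T|\le d$ and the distribution of $T$ is covering,
\[
\langle f,(I-\mathsf P)f\rangle=\E\|f-\mathsf P_Tf\|_{L^2(\mu)}^2\ge\frac1d\,\E\sum_{e\in T}\|f-\mathsf P_ef\|_{L^2(\mu)}^2\ge d^{-3}\mathcal E(f).
\]
By density, it suffices to prove $\Var_\mu f\le\kappa\Lambda^{O(1)}\mathcal E(f)$ for smooth $f$.

Number the edges $1,\dots,N$ and set $\rho=1/(4N^2\Lambda)$. Let $\theta\in[-\rho,\rho]^N$ have density
\[
b(\theta)=\prod_e\rho^{-1}\cos^2\big(\pi\theta_e/(2\rho)\big).
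\]
Put $g_0=I$, $g_e=G_e^{\theta_e}\cdots G_1^{\theta_1}$ and $g=g_N$. Define
\[
\tilde f(x)=\E_\theta f(g\cdot x),\qquad\mathcal I=\E_{x\sim\mu}\E_\theta\big(f(g\cdot x)-f(x)\big)^2 .
\]
Each $g_e$ satisfies $\fro{g_e-I}\le1/\Lambda$. The function $\mathsf P_ef$ takes the same value at $g_{e-1}\cdot x$ and $g_e\cdot x$. Telescoping and applying \eqref{eq:shift} to $f-\mathsf P_ef$ gives
\begin{equation}
\label{eq:I}
\|f-\tilde f\|_{L^2(\mu)}^2\le\mathcal I\le N\sum_e\E\big(f(g_e\cdot x)-f(g_{e-1}\cdot x)\big)^2\le32N\,\mathcal E(f).
\end{equation}

Next we bound $\nabla\tilde f$. Let $V(\theta)$ be the $N\times N$ matrix whose columns are the matrices $g^{-1}\partial_eg=g_{e-1}^{-1}H_eg_{e-1}$, written in the basis $(H_e)$. Column $e$ is within $2N\rho$ of $H_e$, so $\|V-I\|\le2N^{3/2}\rho\le1/2$. Each partial derivative of a column has norm at most $2$, so $\|\partial_{e'}V\|\le2\sqrt N$ for every $e'$. The vector field $\xi_e=V^{-1}H_e$ therefore satisfies $\|\xi_e\|_2\le2$ and $|\mathrm{div}\,\xi_e|\le8N^{3/2}$.

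The derivative of $f(g\cdot x)$ in $\theta$ along $\xi_e$ equals its derivative in $x$ along $D_e$. Since $b$ vanishes on the boundary of the cube, integration by parts gives
\[
D_e\tilde f(x)=-\E_\theta\Big[\big(f(g\cdot x)-f(x)\big)\big(\mathrm{div}\,\xi_e+\xi_e\cdot\mathrm{grad}\log b\big)\Big].
\]
We have $\E_\theta\|\mathrm{grad}\log b\|_2^2=N\pi^2/\rho^2$. By Cauchy--Schwarz, $\E_\mu|\nabla\tilde f|^2\le\Lambda^{O(1)}\mathcal I$. Together with \eqref{eq:I} this yields
\[
\Var_\mu f\le2\Var_\mu\tilde f+2\|f-\tilde f\|_{L^2(\mu)}^2\le\kappa\Lambda^{O(1)}\mathcal E(f).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:warm}}

\begin{proof}
Let $t_0=\lceil d^2\log(16N)\rceil$. With probability at least $15/16$, the first $t_0$ matchings cover every edge. Condition on such a sequence of matchings, and list their edges in order as $e_1,\dots,e_n$, where $n\le dt_0$. The state at time $t_0$ is $g(\theta)\cdot x$, with
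\[
g(\theta)=G_{e_n}^{\theta_n}\cdots G_{e_1}^{\theta_1}.
\]
Along a Givens circle, $F$ is $3\Lambda$-Lipschitz. By \eqref{eq:circle}, each $\theta_l$ has conditional density at most $7\Lambda$ given the earlier angles.

Select one occurrence of each edge. Let $J(\theta)$ be the determinant, in the basis $(H_e)$, of the $N$ vectors $g^{-1}\partial_lg$ with $l$ selected. Then $|J(0)|=1$, and $J$ is a trigonometric polynomial of degree at most $2N$ in each angle.

\emph{The Jacobian is rarely tiny.} Let $v$ be a nonzero trigonometric polynomial of degree at most $2N$. Its modulus is a constant times a product of at most $4N$ factors $|\exp(\ii t)-w|$. Each factor is at most $1+|w|$ and at least $(1+|w|)\,|\sin((t-\arg w)/2)|$. So for $0<\tau<1$,
\[
|v(t)|\ge(\tau/\pi)^{4N}\max|v|
\]
outside a set of length at most $8N\tau$.

Let $J_l$ be the maximum of $|J|$ over $\theta_{l+1},\dots,\theta_n$, with the first $l$ angles fixed at their sampled values. Then $J_0\ge1$ and $J_n=|J(\theta)|$. Given $\theta_1,\dots,\theta_{l-1}$, fix the angles after the $l$-th at a maximizer for $J_{l-1}$, and apply the last inequality in $\theta_l$. It shows that $J_l\ge(\tau/\pi)^{4N}J_{l-1}$ except with conditional probability at most $56N\Lambda\tau$. Taking $\tau=1/(896\,nN\Lambda)$, we obtain
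\[
\mathbb P\big[|J(\theta)|\ge\omega\big]\ge15/16,\qquad\omega=(\tau/\pi)^{4Nn}\ge\exp(-\Lambda^{O(1)}).
\]

\emph{A density bound.} Fix the unselected angles. Give $\SO(d)$ the invariant metric in which the $H_e$ are orthonormal. The map from the selected angles to $\SO(d)$ has Jacobian $|J|$, and its preimages with $J\ne0$ are isolated. In terms of the $2N$ sines and cosines, a fibre is defined by polynomial equations of degree at most $N+1$. Milnor's bound \cite{milnor} says that a real algebraic set in $\R^p$ defined by equations of degree at most $s$ has at most $s(2s-1)^{p-1}$ components. So every point has at most $(2N+2)^{2N}$ isolated preimages.

The volume of $\SO(d)$ is the product of the areas of the unit spheres of dimensions $1,\dots,d-1$, and is at most $34^d$. The joint density of all the angles is at most $(7\Lambda)^n$. Apply the area formula and integrate over the unselected angles. The law of $g(\theta)$, restricted to $\{|J|\ge\omega\}$, is then at most
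\[
(14\pi\Lambda)^n\,(2N+2)^{2N}\,34^d\,\omega^{-1}\le\exp(\Lambda^{O(1)})
\]
times the Haar probability measure.

The map $g\mapsto g\cdot x$ sends Haar measure to the uniform measure on $\M$, which is at most $\exp(\Lambda^{O(1)})\mu$. Average over the sequences of matchings. The two discarded events have total probability $q\le1/8$, and we take $\nu$ to be the law of the state conditioned on neither of them occurring.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixing}}

\begin{proof}
Theorem~\ref{thm:poincare} and Lemma~\ref{lem:compare} show that $\mathsf P$ has spectral gap $\lambda\ge\Theta^{-O(1)}$. Since $\mathsf P$ is positive semidefinite, the measure $\nu$ of Lemma~\ref{lem:warm} satisfies
\[
\|\nu\mathsf P^t-\mu\|_{\mathrm{TV}}\le(1-\lambda)^t\,\Big\|\frac{d\nu}{d\mu}\Big\|_{L^2(\mu)}\le\exp\big(\Lambda^{O(1)}-\lambda t\big).
\]
This is at most $1/8$ at some time $t_1\le\Theta^{O(1)}$ that does not depend on $x$. Hence
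\[
\sup_x\|\mathsf P^{t_0+t_1}(x,\cdot)-\mu\|_{\mathrm{TV}}\le1/4 .
\]
It follows that $\mathsf P^{t_0+t_1}$ contracts the total variation distance between any two probability measures by a factor of at least two. Applying it $\lceil\log_2(1/\epsilon)\rceil$ times completes the proof.
\end{proof}

\end{document}
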